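\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Code}{\mathcal V}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lower bounds for unitary space time codes\\ beyond the orthoplex bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,\tau)$ be the largest size of a code in $\U_n(\C)$ whose squared diversity sum is at least $\frac12-\frac{\tau}{2n}$. It is known that $A(n,\tau)\sim 4n^2$ when $0\le\tau=o(n^{-1/3})$. For every large $n$ we construct codes of size $\Omega(n^{8/3})$ with $\tau=C_0n^{-1/3}$, where $C_0$ is a constant. They meet the linear programming bound of Creignou and Diet up to a constant factor. When $n$ is a large power of two and $C_0n^{-1/3}\le\tau\le\frac12$, that bound is met up to a factor $O(\log^4(1/\tau))$. We also prove that the optimum of the linear program, over all degrees, has order $n^2+\tau n^3$ for large $n$ and $0\le\tau\le(\log n)^{-1/2}$.
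\end{abstract}

\section{Introduction}

A differential transmission scheme with $n$ antennas takes its signals from a finite set $\Code\subset\U_n(\C)$ \cite{HS}. At low signal to noise ratio its quality is governed by the diversity sum
$$\Sigma\Code=\frac1{2\sqrt n}\min\{\|x-y\| : x\ne y\in\Code\},$$
where $\|\cdot\|$ is the norm of the real inner product $\ip xy=\Re\Tr(xy^*)$. We call $\Code$ a \emph{$\tau$-code} if $\ip xy\le\tau$ for all $x\neq y$ in $\Code$, that is, if
$$(\Sigma\Code)^2\ge\frac12-\frac{\tau}{2n}.$$
Let $A(n,\tau)$ be the largest size of a $\tau$-code.

Upper bounds on this number have been derived from volume estimates \cite{HR,PWTH} and from the inclusion of $\U_n(\C)$ in a sphere of $\R^{2n^2}$ \cite{LX,JMM}. Rankin's orthoplex bound is attained, so that $A(n,0)=4n^2$ \cite[Theorem 18]{JMM}. Creignou and Diet \cite{CD} set up Delsarte's method on the unitary group itself, with the irreducible characters as zonal functions. We write $\LP(n,\tau)$ for the best bound that their method can give. They computed numerical bounds for $n=2,3$, and obtained three analytic bounds for general $n$, the last of which becomes void at $\tau=2/(2n-1)$. For larger $\tau$ two results on spherical codes apply. Levenshtein's cubic bound \cite{LEV} gives $A(n,\tau)=O(n^2+\tau n^3)$ for $0\le\tau\le\frac12$, and a theorem of Balla \cite{BALLA} gives $A(n,\tau)\sim4n^2$ for $0\le\tau=o(n^{-1/3})$.

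On the sphere, the range in Balla's theorem is optimal because of binary codes of Sidelnikov \cite{SID}. The unitary group has only about half the dimension of the sphere, and the same question for it appears to have been open. Sidelnikov's words, written on shifted diagonals, only give $\tau$ of order $n^{1/3}$, and mutually unbiased unitary bases \cite{SCOTT} give $\tau=1$. We know of no earlier family of unitary codes with $\tau\to0$ and $|\Code|/n^2\to\infty$.

We prove three lower bounds.
\begin{itemize}
\item For every large $n$ there is a code of size $\Omega(n^{8/3})$ with $\tau=C_0n^{-1/3}$. So the size jumps from $n^2$ to $n^{8/3}$ when $\tau$ crosses the scale $n^{-1/3}$, and after the jump the linear programming bound has the right order.
\item If $n$ is a large power of two and $C_0n^{-1/3}\le\tau\le\frac12$, the linear programming bound is attained up to a factor $O(\log^4(1/\tau))$. For fixed $\tau\in(0,\frac12]$ this gives the exact order $n^3$, and it gives $n^{3-o(1)}$ for arbitrary $n$.
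\item For large $n$ and $0\le\tau\le(\log n)^{-1/2}$, the number $\LP(n,\tau)$ has order $n^2+\tau n^3$. In this range characters of high degree gain at most a constant factor, and the method does not detect the jump.
\end{itemize}
These results are asymptotic, and they concern the diversity sum only.

The character sums in our construction are those of an elliptic quadratic form, as in the codes of Kasami and Sidelnikov \cite{KAS,SID,CK}. The new work lies in making the words unitary without wasting dimensions, and in controlling the inner products that this disturbs. Lower bounds for Delsarte's program on spheres go back to Samorodnitsky \cite{SAM}.

Section 2 recalls the method and the known upper bounds. Section 3 introduces a family of unitary matrices, from which the codes are built in Section 4. Section 5 treats the linear program. The letters $c,C$ denote positive absolute constants which may change from line to line, and logarithms are natural.

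\section{The linear programming bound}

Put $T(x)=\Re\Tr x$. Consider a finite combination $P=\sum_\chi b_\chi\chi$ of irreducible characters of $\U_n(\C)$, and let $b_0$ be the coefficient of the trivial character. We say that $P$ is \emph{feasible} if all $b_\chi\ge0$, $b_0>0$, and $\Re P(x)\le0$ whenever $T(x)\le\tau$. By \cite[Theorem 2.1]{CD},
$$A(n,\tau)\le\LP(n,\tau):=\inf\{P(I)/b_0 : P\text{ feasible}\}.$$
Both sides are nondecreasing in $\tau$. The next proposition collects the known results with which we compare our codes.

\begin{proposition}\label{UPPER}
\begin{enumerate}
\item[(a)] If $0\le\tau\le\frac12$, then $\LP(n,\tau)\le C(n^2+\tau n^3)$.
\item[(b)] If $0\le\tau=o(n^{-1/3})$, then $A(n,\tau)=(4+o(1))n^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By monotonicity we may assume $\tau\ge1/(2n)$. Let $a=1/(2\tau)\ge2\tau$ and
$$P=(T-\tau)(T+a)^2=T^3+(2a-\tau)T^2+(a^2-2a\tau)T-\tau a^2.$$
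The powers of $T$ are nonnegative combinations of characters, and the Haar means of $T,T^2,T^3$ are $0,\frac12,0$. So $P$ is feasible, with $b_0=(1-2\tau^2)/(4\tau)$ and
$$\frac{P(I)}{b_0}\le\frac{n(2n\tau+1)^2}{\tau(1-2\tau^2)}\le32\,\tau n^3 .$$

(b) By \cite[Corollary 2]{BALLA}, a set of unit vectors of $\R^d$ with inner products at most $\alpha$, where $0\le\alpha=o(d^{-2/3})$, has at most $(2+o(1))d$ elements. Take $d=2n^2$ and $\alpha=\tau/n$, and use $A(n,0)=4n^2$.
\end{proof}

\section{A family of unitary matrices}

Let $F=\F_q$ have characteristic $p$, let $\tr:F\to\F_p$ be the trace, and put $\psi(x)=e^{2\pi i\tr(x)/p}$. Let $E=\F_{q^2}$, and write $\bar w=w^q$ for $w\in E$. Fix $\varepsilon\in E\setminus F$ with $\varepsilon+\bar\varepsilon=1$. For $\xi\in E$ put $\xi_1=\xi+\bar\xi$ and $\xi_2=\xi\bar\varepsilon+\bar\xi\varepsilon$. The map $\xi\mapsto(\xi_1,\xi_2)$ is an $F$-linear bijection from $E$ to $F^2$.

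For $t\in F^*$ and $\xi\in E$, define a matrix with rows and columns indexed by $a,b\in F$ as follows, where $w=a+b\varepsilon$:
\begin{align*}
W_{t,\xi}(a,b)&=q^{-1/2}\,\psi(tw\bar w+\xi\bar w+\bar\xi w)\\
&=q^{-1/2}\,\psi\big(t(a^2+ab+\varepsilon\bar\varepsilon b^2)+\xi_1a+\xi_2b\big).
\end{align*}

\begin{lemma}\label{WLEM}
The matrices $W_{t,\xi}$ are unitary and satisfy
\begin{align}
W_{t,\xi}W_{t,0}^*W_{t,\eta}&=\psi(\xi_2\eta_1/t)\,W_{t,\xi+\eta},\label{PROD}\\
\Tr(W_{t,\xi}W_{t',\xi'}^*)&=
\begin{cases}
-\psi(-\zeta\bar\zeta/\delta)&\text{if }\delta\ne0,\\
q\,\mathbf 1_{\zeta=0}&\text{if }\delta=0,
\end{cases}\label{TRACE}
\end{align}
where $\delta=t-t'$ and $\zeta=\xi-\xi'$.
\end{lemma}

\begin{proof}
Up to diagonal unitary factors, $W_{t,\xi}$ is the Fourier matrix $q^{-1/2}(\psi(tab))$. The $(a,b)$ entry on the left of \eqref{PROD} is
$$\sum_{a',b'}W_{t,\xi}(a,b')\,\overline{W_{t,0}(a',b')}\,W_{t,\eta}(a',b).$$
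The sum over $b'$ forces $a'=a+\xi_2/t$, and substitution gives \eqref{PROD}.

The trace in \eqref{TRACE} equals $q^{-1}\sum_{w\in E}\psi(\delta w\bar w+\zeta\bar w+\bar\zeta w)$. The case $\delta=0$ is clear. If $\delta\neq0$, replace $w$ by $w-\zeta/\delta$. The norm takes each nonzero value $q+1$ times, so $\sum_w\psi(\delta w\bar w)=1-(q+1)=-q$.
\end{proof}

Let $M_1,M_2$ be additive subgroups of $F$ of the same order $k\ge3$, with $M_1\cap M_2=\{0\}$. Throughout, $\mu$ runs over $M_1$ and $\nu$ over $M_2$. Call $s\in F$ \emph{regular} if the pairing $(\mu,\nu)\mapsto\psi(s\mu\nu)$ is nondegenerate.

We shall place $W_{t,(\mu+\nu)\xi}$ in position $(\mu,\nu)$ of a block matrix. The corner block does not depend on $\xi$, so it would create large positive inner products. The following weights delete it and preserve unitarity. With $h=1/(k-1)$, put
$$\omega_s(\mu,\nu)=\begin{cases}
0&\text{if }\mu=\nu=0,\\
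\sqrt{1+h}&\text{if exactly one of $\mu,\nu$ is }0,\\
1+h\,\psi(-s\mu\nu)&\text{otherwise.}
\end{cases}$$

\begin{lemma}\label{HLEM}
If $s$ is regular, the matrix $H_s=k^{-1/2}\big(\omega_s(\mu,\nu)\psi(s\mu\nu)\big)_{\mu,\nu}$ is unitary.
\end{lemma}

\begin{proof}
Let $K=k^{-1/2}(\psi(s\mu\nu))_{\mu,\nu\ne0}$, and let $v\in\C^{k-1}$ be the unit vector with equal positive entries. Orthogonality of characters gives $Kv=K^*v=-k^{-1/2}v$ and $K^*K=I-(1-1/k)vv^*$. So $K$ acts unitarily on $v^\perp$. The matrix
$$H_s=\begin{pmatrix}0&v^*\\ v&K+k^{-1/2}vv^*\end{pmatrix}$$
exchanges $(1,0)$ with $(0,v)$, and acts as $K$ on their orthogonal complement.
\end{proof}

Let $\Lambda=F\times E\times F$. For $u=(t,\xi,z)\in\Lambda$ put
$$\Phi(u)=tz-\xi\bar\xi,\qquad\text{and}\qquad s(u)=2z-\xi_1\xi_2/t\quad\text{if }t\neq0.$$
Call $u$ \emph{admissible} if $t\ne0$ and $s(u)$ is regular. For such $u$, let $X_u$ be the matrix of order $kq$ whose block in position $(\mu,\nu)$ is
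$$k^{-1/2}\,\omega_{s(u)}(\mu,\nu)\,\psi\big(z(\mu+\nu)^2\big)\,W_{t,(\mu+\nu)\xi}.$$
The inner products of these matrices involve the sums
\begin{align*}
S_{s,s'}(\lambda)&=\Re\sum_{\mu,\nu}\omega_s(\mu,\nu)\overline{\omega_{s'}(\mu,\nu)}\,\psi\big(\lambda(\mu+\nu)^2\big),\\
G(\lambda,s)&=\Re\sum_{\mu,\nu}\psi\big(\lambda(\mu+\nu)^2+s\mu\nu\big).
\end{align*}

\begin{proposition}\label{XPROP}
Let $u,u'$ be admissible, and put $s=s(u)$, $s'=s(u')$ and $u-u'=(\delta,\zeta,\lambda)$. Then $X_u$ is unitary, and
\begin{equation}\label{IP}
\ip{X_u}{X_{u'}}=\begin{cases}
-\frac1k\,S_{s,s'}\big(\Phi(u-u')/\delta\big)&\text{if }\delta\ne0,\\
0&\text{if }\delta=0,\ \zeta\ne0,\\
\frac qk\,S_{s,s'}(\lambda)&\text{if }\delta=0,\ \zeta=0.
\end{cases}
\end{equation}
Moreover, for all $s,s',\lambda\in F$,
\begin{equation}\label{APPROX}
\big|S_{s,s'}(\lambda)-G(\lambda,0)-hG(\lambda,-s)-hG(\lambda,s')\big|\le5.
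\end{equation}
\end{proposition}

\begin{proof}
Put $A_\mu=\psi(z\mu^2)W_{t,\mu\xi}W_{t,0}^*$ and $B_\nu=\psi(z\nu^2)W_{t,\nu\xi}$. By \eqref{PROD},
$$\psi(s\mu\nu)A_\mu B_\nu=\psi\big(z(\mu+\nu)^2\big)W_{t,(\mu+\nu)\xi}.$$
Hence $X_u=\operatorname{diag}(A_\mu)\,(H_s\otimes I_q)\operatorname{diag}(B_\nu)$, which is unitary.

Formula \eqref{IP} follows by applying \eqref{TRACE} to each block. In its second case only a block with $\mu+\nu=0$ could contribute. This is the corner block, which vanishes.

For \eqref{APPROX}, compare $\omega_s\overline{\omega_{s'}}$ with $1+h\psi(-s\mu\nu)+h\psi(s'\mu\nu)$. The difference has modulus $1+2h$ at $(0,0)$, modulus $h$ at the $2(k-1)$ other points with $\mu\nu=0$, and modulus $h^2$ at the remaining $(k-1)^2$ points. The total is $4+2h\le5$.
\end{proof}

We shall use \eqref{APPROX} together with the inequality $5+2hk\le8$.

\section{Lower bounds for codes}

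\begin{theorem}\label{THM1}
There are absolute constants $c,C_0>0$ such that, for every sufficiently large $n$,
$$A(n,C_0n^{-1/3})\ge c\,n^{8/3}.$$
\end{theorem}

\begin{theorem}\label{THM2}
If $n$ is a sufficiently large power of two and $C_0n^{-1/3}\le\tau\le\frac12$, then
$$A(n,\tau)\ge\frac{c\,\tau n^3}{\log^4(1/\tau)}.$$
\end{theorem}

\begin{corollary}\label{COR}
For each fixed $\tau\in(0,\frac12]$, we have $A(n,\tau)\ge n^3/\log^5n$ for every sufficiently large $n$.
\end{corollary}

In each case Proposition \ref{UPPER} gives the upper bound $C\tau n^3$. The main difficulty in the proofs is the third case of \eqref{IP}, where a large positive value can occur. For Theorem \ref{THM1} we cancel it by symmetries of $\Phi$, and for Theorem \ref{THM2} by random relabelling. The following lemma lets us change the dimension.

\begin{lemma}\label{PAD}
\begin{enumerate}
\item[(a)] $A(n_1+n_2,\tau_1+\tau_2)\ge\min\{A(n_1,\tau_1),A(n_2,\tau_2)\}$.
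\item[(b)] If $\tau\ge0$, $0\le r\le n$ and $2\le N\le A(n,\tau)$, then
$$A\Big(n+r,\ \tau+C\sqrt{(r\log N)/n}\Big)\ge N.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), match the words of two codes and take direct sums.

For (b), assume $r\geq1$ and take a $\tau$-code of size $N$. For each word $x$, let $V_x$ consist of the first $r$ columns of an independent Haar unitary. The matrix
$$\tilde x=\begin{pmatrix}x(I-V_xV_x^*)&xV_x\\ V_x^*&0\end{pmatrix}$$
is unitary and determines $x$. For $x\ne y$ and $g=y^*x$,
$$\Tr(\tilde y^*\tilde x)=\Tr\big((I-V_yV_y^*)g(I-V_xV_x^*)\big)+\Tr(V_y^*gV_x)+\Tr(V_yV_x^*).$$
The real part has mean $(1-r/n)^2\ip xy\le\tau$. Since $\|V_x\|=\|V_y\|=\sqrt r$, the Cauchy--Schwarz inequality shows that it is $4\sqrt r$-Lipschitz in each of $V_x$ and $V_y$. A real $\kappa$-Lipschitz function of two independent Haar unitaries of order $n$ exceeds its mean by $a$ with probability at most $\exp(-cna^2/\kappa^2)$ \cite{MM}. A union bound over the pairs concludes the proof.
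\end{proof}

\begin{proof}[Proof of Theorem \ref{THM1}]
We first show that, for every prime $p>144$,
\begin{equation}\label{PRIME}
A(36p^3,\,288/p)\ge p^8/2.
\end{equation}
Take $q=p^2$, a generator $\theta$ of $F^*$, $M_1=\F_p$ and $M_2=\theta\F_p$. Then $k=p$, $M_1+M_2=F$, and $s$ is regular exactly when $\tr(s\theta)\ne0$. Let $\sigma$ be a nonsquare of $\F_p$, and let $\Gamma=\{1,\theta,\sigma,\sigma\theta\}$.

Since $\theta$ is a nonsquare of $F$, for every $\lambda\in F$ we have
\begin{equation}\label{G0}
G(\lambda,0)+G(\theta\lambda,0)=2\sum_{x\in F}\psi(\lambda x)=2p^2\,\mathbf 1_{\lambda=0}.
\end{equation}
For regular $s$, the number $G(\lambda,s)$ is the real part of the Gauss sum of the form
$$\tr(\lambda)\,a^2+\tr\big((2\lambda+s)\theta\big)\,ab+\tr(\lambda\theta^2)\,b^2$$
on $\F_p^2$. This form is nonzero. Indeed $1,\theta^2$ is a basis of $F$, so if the outer coefficients vanish then $\lambda=0$, and the middle one is $\tr(s\theta)\neq0$. If the rank is two, the Gauss sum has modulus $p$. If the rank is one, the sum changes sign when the form is multiplied by $\sigma$. In both cases
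\begin{equation}\label{G1}
|G(\lambda,s)+G(\sigma\lambda,\sigma s)|\le2p.
\end{equation}
Suppose that $\gamma s$ and $\gamma s'$ are regular for all $\gamma\in\Gamma$. Then \eqref{APPROX}, \eqref{G0} and \eqref{G1} give
\begin{equation}\label{AVG}
\Big|\frac14\sum_{\gamma\in\Gamma}S_{\gamma s,\gamma s'}(\gamma\lambda)-p^2\,\mathbf 1_{\lambda=0}\Big|\le8.
\end{equation}

When all $\gamma u$ are admissible, put $Y_u=\bigoplus_{\gamma\in\Gamma}X_{\gamma u}$. Note that $s(\gamma u)=\gamma s(u)$ and $\Phi(\gamma v)=\gamma^2\Phi(v)$. Let $\Lambda_0=\{0\}\times\{0\}\times F$, which is the set of zeros of $\Phi$ with first coordinate $0$. For $v=u-u'\ne0$, formulas \eqref{IP} and \eqref{AVG} yield
\begin{equation}\label{YIP}
\frac14\ip{Y_u}{Y_{u'}}\le\begin{cases}
8/p&\text{if }\Phi(v)\ne0,\\
-p+8/p&\text{if }\Phi(v)=0,\ v\notin\Lambda_0,\\
8p&\text{if }v\in\Lambda_0.
\end{cases}
\end{equation}

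For $\eta\in E$, the map
$$R_\eta(t,\xi,z)=(t+\xi\bar\eta+\bar\xi\eta+z\eta\bar\eta,\ \xi+z\eta,\ z)$$
is a linear bijection of $\Lambda$ preserving $\Phi$. A nonzero vector $(t,\xi,z)$ is sent into $\Lambda_0$ by at most one $R_\eta$, since this requires $z\ne0$ and $\eta=-\xi/z$. Fix nine distinct elements $\eta_1,\dots,\eta_9$ of $E$. Our words are the matrices
$$\bigoplus_{j=1}^9Y_{R_{\eta_j}u}\in\U_{36p^3}(\C),$$
where $u$ is such that all $36$ vectors $\gamma R_{\eta_j}u$ are admissible.

Consider two words with $v=u-u'\ne0$. If $\Phi(v)\ne0$, their inner product is at most $36\cdot8/p=288/p$. If $\Phi(v)=0$, at least eight of the vectors $R_{\eta_j}v$ fall in the second case of \eqref{YIP}. The inner product is then at most
$$4\big(8p+8(-p+8/p)\big)=256/p.$$
In particular different $u$ give different words. For fixed $t\ne0$ and $\xi$, the map $z\mapsto s(u)$ is a bijection of $F$. So the proportion of inadmissible vectors in $\Lambda$ is at most $p^{-2}+p^{-1}\le2/p$, and there are at least $p^8(1-72/p)$ words. This proves \eqref{PRIME}.

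Now write a large $n$ as $36m+r$, with $m$ odd and $0\le r<72$. By the theorem of Wei and Wooley \cite{WW}, every large odd $m$ is a sum $p_1^3+\dots+p_{13}^3$ with primes $p_j=(1+o(1))(m/13)^{1/3}$. By \eqref{PRIME} and Lemma \ref{PAD}(a), $A(36m,Cn^{-1/3})\ge cn^{8/3}$. Lemma \ref{PAD}(b) adds the last $r$ dimensions and increases $\tau$ by $O(\sqrt{(\log n)/n})=o(n^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM2}]
Let $k=2^r$ with $r\ge2$, let $q\ge k^2$ be a power of two, and let $L\ge400r$ be an integer. We first show that
\begin{equation}\label{BINARY}
A(Lkq,\,8L/k)\ge k^2q^3/4.
\end{equation}
Let $\theta$ generate $F^*$, let $M_1$ be the $\F_2$-span of $1,\theta,\dots,\theta^{r-1}$, and let $M_2=\theta^rM_1$. Any $2r$ consecutive powers of $\theta$ are linearly independent, so $M_1\cap M_2=\{0\}$.

An element $s$ is regular exactly when the Hankel matrix $(\tr(s\theta^{r+i+j}))_{0\le i,j<r}$ is invertible. For uniform $s\in F$, this matrix is uniform among the Hankel matrices of order $r$ over $\F_2$. Exactly half of those are invertible \cite{DAY}. So there are $q/2$ regular elements, all nonzero. In characteristic two $s(u)=\xi_1\xi_2/t$ does not depend on $z$, and it is regular for $\frac q2(q-1)^2\ge q^3/4$ pairs $(t,\xi)$.

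Squaring is an additive bijection of $F$. Hence $m\mapsto\psi(\lambda m^2)$ is a character of $M_1+M_2$, and every character arises in this way. Choose an additive subgroup $Z\subset F$ of order $k^2$ whose elements $\lambda$ give each character once. We have $G(\lambda,0)\in\{0,k^2\}$ for all $\lambda$, with value $0$ on $Z\setminus\{0\}$. For regular $s$ we have $|G(\lambda,s)|=k$, because the sum over $\nu$ vanishes for all $\mu$ but one. By \eqref{APPROX}, for regular $s$ and $s'$,
\begin{equation}\label{SB}
S_{s,s'}(\lambda)\ge-8\quad(\lambda\in F),\qquad |S_{s,s}(\lambda)|\le8\quad(\lambda\in Z\setminus\{0\}).
\end{equation}
Furthermore
$$\sum_{\lambda\in Z}S_{s,s}(\lambda)=k^2|\omega_s(0,0)|^2=0,\qquad S_{s,s}(0)=k\|H_s\|^2=k^2.$$
So the mean of $S_{s,s}$ on $Z\setminus\{0\}$ is less than $-1$.

Fix a regular $s$, and take independent uniform permutations $\pi_{s,1},\dots,\pi_{s,L}$ of $Z$. For $z\ne z'$, the differences $\pi_{s,i}(z)-\pi_{s,i}(z')$ are independent and uniform on $Z\setminus\{0\}$. By Hoeffding's inequality, the condition
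\begin{equation}\label{NEG}
\sum_{i=1}^LS_{s,s}\big(\pi_{s,i}(z)-\pi_{s,i}(z')\big)\le0
\end{equation}
fails with probability at most $e^{-L/128}<k^{-4}$. We can therefore fix, for each regular $s$, permutations satisfying \eqref{NEG} for all $z\ne z'$. Our words are
$$\bigoplus_{i=1}^LX_{(t,\xi,\pi_{s,i}(z))},\qquad t\ne0,\quad s=\xi_1\xi_2/t\text{ regular},\quad z\in Z.$$
We evaluate inner products by \eqref{IP}. They are at most $8L/k$ if $t\ne t'$, by \eqref{SB}. They vanish if $t=t'$ and $\xi\ne\xi'$. They are at most $0$ if only $z$ differs, by \eqref{NEG}. The words are thus distinct, and \eqref{BINARY} follows.

It remains to choose the parameters. Let $L_r$ be the least power of two with $L_r\ge400r$. Take the least $r\ge2$ with $8L_r/2^r\le\tau$, and put $L=L_r$ and $k=2^r$. Then $r>2$, and minimality gives $k<16L/\tau$. Since $L\le800r$, it follows that $L\le C\log(1/\tau)$.

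If $n\ge Lk^3$, apply \eqref{BINARY} with $q=n/(Lk)$ to get
$$A(n,\tau)\ge\frac{n^3}{4L^3k}\ge\frac{\tau n^3}{64L^4}.$$
If $n<Lk^3$, then $\tau<16L^{4/3}n^{-1/3}$, so $\tau n^3/L^4\le16n^{8/3}$. In this case Theorem \ref{THM1} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
Let $a>0$ be small in terms of $\tau$, and let $n_0$ be the largest power of two not exceeding $an/\log n$. Write $n=mn_0+r$ with $0\le r<n_0$, so that $m=O_\tau(\log n)$. Theorem \ref{THM2} gives
$$A\Big(n_0,\frac{\tau}{2m}\Big)\ge\frac{c_\tau\, n^3}{(\log n)^4(\log\log n)^4}\ge N:=\Big\lceil\frac{n^3}{\log^5n}\Big\rceil$$
for large $n$, with $c_\tau>0$. By Lemma \ref{PAD}(a), $A(mn_0,\tau/2)\ge N$. Lemma \ref{PAD}(b) adds $r$ dimensions at a cost of at most $C\sqrt a\le\tau/2$.
\end{proof}

\section{Lower bounds for the linear program}

Below the scale $n^{-1/3}$ there are no large codes. The next theorem shows that the linear program behaves as if there were.

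\begin{theorem}\label{THM3}
If $n$ is sufficiently large and $0\le\tau\le(\log n)^{-1/2}$, then
$$c\,(n^2+\tau n^3)\le\LP(n,\tau)\le C\,(n^2+\tau n^3).$$
\end{theorem}

In particular, let $\tau=\epsilon_nn^{-1/3}$, where $\epsilon_n>0$ tends to zero arbitrarily slowly. By Proposition \ref{UPPER}(b), the ratio $\LP(n,\tau)/A(n,\tau)$ is at least $c\,\epsilon_nn^{2/3}$ for large $n$.

We recall some notation; see \cite{GW,MAC} for the standard facts used below. An irreducible character $\chi$ has a highest weight $(\alpha_1,\alpha_2,\dots,0,\dots,0,\dots,-\beta_2,-\beta_1)$, where $\alpha$ and $\beta$ are partitions. We call $|\alpha|+|\beta|$ its \emph{degree} and $|\alpha|-|\beta|$ its \emph{charge}. If the charge is $j$, then $\chi(e^{i\phi}x)=e^{ij\phi}\chi(x)$. Let $m_\ell(\chi)$ be the multiplicity of the trivial character in the restriction of $\chi$ to $I_\ell\oplus\U_{n-\ell}(\C)$.

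\begin{lemma}\label{CHAR}
Let $n$ be large, and let $\chi$ have degree at least $3$.
\begin{enumerate}
\item[(a)] If $1\le\ell\le n/2$, then $m_\ell(\chi)\le(6\ell/n)^3\chi(I)$.
\item[(b)] If the charge of $\chi$ is $0$ or $\pm1$, then $\chi(I)\ge cn^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $d_\alpha(j)$ for the value at $(1,\dots,1)$ of the Schur polynomial of $\alpha$ in $j$ variables. By the branching rule, $m_\ell(\chi)$ counts the chains of $\ell$ interlacing steps from the zero weight to the highest weight of $\chi$. Each step adds a horizontal strip to the positive part of the weight, and another to its negative part. Hence $m_\ell(\chi)\le d_\alpha(\ell)d_\beta(\ell)$, and we may assume that $\alpha$ and $\beta$ have at most $\ell$ parts.

Let $n'=\lfloor n/2\rfloor$. Under $\U_{n'}(\C)\times\U_{n'}(\C)$, acting on the first and last $n'$ coordinates, a highest weight vector generates a module of dimension $d_\alpha(n')d_\beta(n')$. Thus
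\begin{equation}\label{DIM}
\chi(I)\ge d_\alpha(n')d_\beta(n').
\end{equation}
By the hook content formula, $m_\ell(\chi)/\chi(I)$ is at most the product of $(\ell+e)/(n'+e)$ over the contents $e$ of the boxes of $\alpha$ and $\beta$. All factors lie in $(0,1]$. At least three boxes have $e\le2$, and each of these gives a factor at most $6\ell/n$.

(b) Write the highest weight of the restriction to $\mathrm{SU}_n$ as $\sum_ja_j\varpi_j$, in terms of the fundamental weights. Put $D=\sum_ja_j\min(j,n-j)$. If $D\le2$, then $\chi$ is a nonzero power of $\det$ times a character of degree at most $2$. Its charge then has modulus at least $n-2$, which is excluded. So $D\ge3$.

Weyl's dimension formula is nondecreasing in each $a_j$. By decreasing the $a_j$ we reach one of two cases. The first is a weight $\varpi_j$ with $3\le j\le n-3$, of dimension $\binom nj\ge\binom n3$. The second is a combination of $\varpi_1,\varpi_2,\varpi_{n-2},\varpi_{n-1}$ with $D\in\{3,4\}$. It comes from a character of degree $3$ or $4$, whose dimension is at least $cn^3$ by \eqref{DIM}.
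\end{proof}

\begin{proof}[Proof of Theorem \ref{THM3}]
The upper bound is Proposition \ref{UPPER}(a). For $\tau<20/n$ the lower bound follows from $\LP(n,\tau)\ge A(n,0)=4n^2$. Assume $\tau\ge20/n$. We build a positive measure, almost supported on $\{T\le\tau\}$, against which no character is very negative.

We use two facts on a Haar unitary $x$ \cite[Theorem 1.1 and Lemma 2.3]{JL}. First, in order $n$ the law of $\Tr x$ is within $O(n^{-3})$ in total variation of the law with density $e^{-|w|^2}/\pi$ on $\C$. Second, in every order and for real $a$, the mean of $e^{aT(x)}$ is at most $e^{a^2/4}$.

Let $B=\{x:|\Tr x|\le\tau\}$, a set invariant under $x\mapsto e^{i\phi}x$, and let $|B|$ be its Haar measure. Uniformly in our range of $\tau$, the first fact gives
$$|B|=(1+o(1))\tau^2,\qquad\int_BT^2\,dx=\big(\tfrac14+o(1)\big)\tau^4.$$
Let $\rho_1$ be the probability measure with density $f=|B|^{-1}(1+T/\tau)\mathbf 1_B$. Then
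$$\int T\,d\rho_1=\big(\tfrac14+o(1)\big)\tau,\qquad\Big|\int\chi\,d\rho_1\Big|\le\|f\|_{L^2}\le\frac3\tau$$
for every irreducible $\chi$. Averaging over $\phi$ shows that $\int\chi\,d\rho_1=0$ unless the charge of $\chi$ is $0$ or $\pm1$.

Let $\ell=\lceil8/\tau\rceil\le n/2$, and let $\rho_2$ be the law of $-(I_\ell\oplus y)$, where $y$ is Haar in $\U_{n-\ell}(\C)$. Then $\int\chi\,d\rho_2=(-1)^{\deg\chi}m_\ell(\chi)$. Put $\rho=\rho_1+\ell^{-2}\rho_2$. We bound $J(\chi)=\int\Re\chi\,d\rho$ from below, according to the degree.
\begin{itemize}
\item In degree $0$, $J(\chi)\ge1$.
\item In degree $1$, $\Re\chi=T$ and $J(\chi)=(\frac14+o(1))\tau-1/\ell\ge0$.
\item In degree $2$ and charge $\pm2$, $J(\chi)=\ell^{-2}m_\ell(\chi)\ge0$.
\item In degree $2$ and charge $0$, $\chi=|\Tr|^2-1\ge-1$ and $\int\chi\,d\rho_2=\ell^2$. So $J(\chi)\ge0$.
\item In degree at least $3$, Lemma \ref{CHAR} gives
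$$|J(\chi)|\le\frac3\tau\cdot\frac{\chi(I)}{cn^3}+\frac{216\,\ell}{n^3}\,\chi(I)\le\frac{C\chi(I)}{\tau n^3}.$$
\end{itemize}
The measure $\rho_1$ is supported on $\{T\le\tau\}$. By the second fact and Markov's inequality,
$$\rho\{T>\tau\}\le\Pr(-\Re\Tr y>\ell)\le e^{-\ell^2}\le n^{-64}.$$
A feasible $P$ satisfies $|P|\le P(I)$ everywhere. Therefore
$$b_0-\frac{C\,P(I)}{\tau n^3}\le\int\Re P\,d\rho\le n^{-64}P(I).$$
This gives $P(I)/b_0\ge c\,\tau n^3$, and $\tau n^3\ge n^2$ in the present range.
\end{proof}

\section{Conclusions}

For large $n$, the bound $(4+o(1))n^2$ on unitary $\tau$-codes extends up to the scale $\tau=n^{-1/3}$ and no further. At $\tau=C_0n^{-1/3}$, no argument can improve the linear programming bound by more than a constant factor. The same holds for each fixed $\tau\in(0,\frac12]$ when $n$ is a power of two, with a constant depending on $\tau$. Just below the scale $n^{-1/3}$, the linear programming bound exceeds the true value by a factor $n^{2/3-o(1)}$, whatever characters are used.

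We have not decided whether the factor $\log^4(1/\tau)$ in Theorem \ref{THM2} can be removed, nor whether that theorem holds for all large $n$.

\end{document}
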